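# Optimal Batched Posted-Price Mechanisms in Microtask Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Zhang proposed a posted-price mechanism for microtask crowdsourcing that needs no prior price range. It reacts to every single worker. We determine how far such guarantees extend when prices are posted in $r\ge2$ batches. There are $N$ workers with i.i.d. costs, prices are real numbers, the budget is hard, and the benchmark OPT is the revenue of the best fixed price.

Given a promise $\mathrm{OPT}\ge M$, where $1\le M\le N/8$, we find the minimax relative regret up to a factor polynomial in $r$. For fixed $r$, it vanishes if and only if $M/N^{1/r}\to\infty$. Without a promise, and for fixed $r$, we characterize all attainable continuous monotone profiles of regret exponents. In particular, the minimax additive regret is $N^{1/(2-(2/3)^{r-1})+o(1)}$, and no single mechanism has the optimal exponent for every price range.

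## 1 Introduction

In microtask crowdsourcing, a requester with budget $B$ offers prices to $N$ arriving workers and wants as many completed tasks as possible. Hu and Zhang [2017] build on the fact that the best price lies where an unknown increasing supply curve crosses a known decreasing budget curve. Their mechanism climbs towards this crossing on a price grid and rarely goes far past it, so it needs no price range. They leave a faster search as future work.

However, their mechanism needs each answer before it makes the next offer. A requester who serves many workers in parallel must instead commit to a whole batch of offers. This raises two difficulties. Firstly, a batch at an untested price can exhaust the budget before the requester learns that the price was too high. Secondly, a batch must be spread over all prices at which the crossing may lie.

In this paper, we show that these two difficulties determine the regret. We allow arbitrary i.i.d. costs, real-valued prices and adaptive batch sizes, and we keep the fixed-price benchmark of Hu and Zhang. We obtain two results.

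- **With a price ceiling.** Suppose the requester knows that $\mathrm{OPT}\ge M$, or equivalently that the clearing price is at most $B/M$. For all $r\ge2$ and $1\le M\le N/8$, we determine the minimax relative regret up to a factor polynomial in $r$, with no logarithmic gap (Theorem 3). When it is below a constant, its order is $(N/M^2)^{1/4}$ for two batches and $\max\{(N/M^3)^{1/5},(N/M^{7/2})^{1/7}\}$ for three.
- **Without a price range.** For fixed $r$, we give a necessary and sufficient condition for one mechanism to attain a prescribed continuous monotone regret exponent across all clearing prices (Theorem 7). It follows that the price range cannot be dropped for free with any fixed number of batches (Theorem 8).

## 2 Related Work

Budgeted posted pricing with an unknown cost distribution is studied by Badanidiyuru *et al.* [2012], Singla and Krause [2013], and Hu and Zhang [2017]. Badanidiyuru *et al.* [2013] obtain regret $\tilde O(N/B^{1/4})$ for prices in $[0,1]$, against the stronger benchmark of the best dynamic policy. Charalampopoulos *et al.* [2025; 2026] obtain constant competitive ratios for submodular values in random order. These works do not bound the number of batches as we do. Neither does the work on monotone threshold bandits by Cheshire *et al.* [2020] and Varude *et al.* [2025].

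For a fixed number of arms and no budget, the regret exponent with $r$ batches is $1/(2-2^{1-r})$ [Perchet *et al.*, 2016; Gao *et al.*, 2019]. Feng *et al.* [2022] treat batched Lipschitz bandits, and Simchi-Levi *et al.* [2019] treat knapsack constraints with finitely many actions and few switches. We know of no earlier minimax rate for batched procurement.

Several of our tools are borrowed. Estimating a monotone crossing through the extremum of a cumulative sum is classical [Groeneboom, 1985]. Tang *et al.* [2011] and Mallik *et al.* [2020] improve such cube-root estimates by multistage sampling, under local smoothness and without charging for bad samples. Nested hard instances appear in batched convex optimization [Duchi *et al.*, 2018], and our nested confidence levels are in the spirit of Lepski [1991]. The new elements are the effect of the budget on how fast a search may proceed, and the resulting matching bounds.

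## 3 Modeling of Batched Microtask Crowdsourcing

### 3.1 Requester and Worker Models

Workers have i.i.d. costs in $(0,\infty]$ with an unknown distribution function $F\not\equiv0$. A worker accepts an offer if it is at least the cost, and is then paid the offer. We choose the unit of money so that $B=N$.

An *$r$-batch mechanism* posts $r$ successive lists of prices, with one price per worker. Each list, including its length, may depend on a random seed and on the answers to earlier lists. Prices within a list may differ. The lengths sum to $N$, and a price of 0 skips a worker. The platform closes the campaign at the first listed price that exceeds the remaining budget. Let $H$ be the number of workers hired.

For the analysis, we let the mechanism continue after the campaign closes, with its rule extended arbitrarily. This defines an offer $p_t$ and an answer $X_t\in\{0,1\}$ for every $t\le N$. The hires are the acceptances before closure.

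### 3.2 Optimal Price, Metric and Rate

Define the clearing price $p^*=\min\{p:pF(p)\ge1\}$, which is at least 1. Monotonicity gives

$$F(p)\le 1/p^*\ \text{ for } p<p^*,\qquad F(p)\ge 1/p^*\ \text{ for } p\ge p^*.\tag{1}$$

Thus the benchmark of Hu and Zhang is $\mathrm{OPT}=\max_p\min\{NF(p),N/p\}=N/p^*$. Our metric is the relative regret

$$\mathrm{Reg}(F)=1-\mathbb E H/\mathrm{OPT}.$$

For $r\ge2$ and $1\le M\le N/8$, put $t_s=(3/2)^s$ and

$$\varepsilon_r(N,M)=\min\Big\{1,\ \max_{1\le s\le r-1}\Big(\frac{N}{M^{\,r-2-s+2t_s}}\Big)^{1/(r-3-s+4t_s)}\Big\}.\tag{2}$$

This rate comes from a recursion. Let $L=N/M$ and $\psi(z)=\max\{z,z^{2/3}\}$, and define

$$h_0(R)=L,\qquad h_{j+1}(R)=\psi\big(h_j(R)/R\big).\tag{3}$$

Let $R^*>1$ be the unique solution of $h_{r-1}(R)=(R/M)^2$. We claim that

$$\varepsilon_r=\min\{1,R^*/M\}\quad\text{and}\quad \varepsilon_r\ge M^{-1/2}.\tag{4}$$

For $R\ge1$, the recursion uses the linear branch of $\psi$ first and the power branch afterwards. Forcing the switch at another time can only lower the result. Hence

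$$h_{r-1}(R)=\max_{0\le s\le r-1}\big(L/R^{\,r-3-s+2t_s}\big)^{1/t_s}.$$

Solving term by term gives Equation 2, because the term $s=0$ is redundant after capping at 1. Induction also gives $h_j(R)\ge R^{-2}$, so $R^*\ge\sqrt M$.

Below, $c,c_0,c_1,c_2$ denote absolute constants, and $c$ may change between occurrences.

## 4 Design of the Batched Posted-Price Mechanism

We first convert pricing into a convex search problem. We then give a one-batch search step and build the mechanism from it.

### 4.1 Convex Search Problem

Write $x=\ln p$, $x^*=\ln p^*$ and $S(x)=e^xF(e^x)$. For any ceiling $L\ge1$, put $x_L=\min\{x^*,\ln L\}$ and

$$\Phi_L(x)=\int_{x_L}^x\big(S(u)-1\big)\,du,\qquad 0\le x\le\ln L.$$

**Theorem 1.** *The function $\Phi=\Phi_L$ is convex, $0\le\Phi\le L$, and $|x-x_L|\le\Phi(x)+\sqrt{2\Phi(x)}$. For $x\ge x_L$, we have $x-x_L\le\sqrt{2\Phi(x)}$. Every interval $W\subseteq\{\Phi\le h\}$ satisfies $\int_W|S-1|\le2h$.*

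*Proof.* Convexity holds because $S$ is nondecreasing, and $\Phi\le L$ because $0\le S(x)\le e^x$. Put $y=x-x_L$. By Equation 1, $S(x)\le e^y$ for $y<0$ and $S(x)\ge e^y$ for $y>0$. Hence $\Phi(x)\ge e^y-1-y$. This is at least $y^2/(2+|y|)$ for all $y$, and at least $y^2/2$ for $y\ge0$, which gives both distance bounds. Finally, $\int_W|S-1|$ is the variation of $\Phi$ on $W$. ∎

### 4.2 One-Batch Search Algorithm

> **Algorithm 1: Refine$(W,L,h,R,k)$**
>
> **Input:** a closed interval $W\subseteq[0,\ln L]$ and numbers $h,R,k>0$.
>
> 1. Set $n=192kLR/h$ and $h'=\psi(h/R)$.
> 2. Draw points $x_i$ from a Poisson process of intensity $n$ on $W$. Offer the prices $e^{x_i}$ and observe the answers $X_i$.
> 3. Set $\hat\Phi(x)=\frac1n\sum_{x_i\le x}e^{x_i}X_i-x$.
> 4. **Output** the smallest closed interval $W'$ containing $\{x\in W:\hat\Phi(x)\le\inf_W\hat\Phi+h'/4\}$.

**Theorem 2.** *If $x_L\in W$, then $x_L\in W'\subseteq\{\Phi_L\le h'\}$ with probability at least $1-4e^{-k}$.*

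*Proof.* Put $D(x)=\hat\Phi(x)-\hat\Phi(x_L)-\Phi(x)$. Moving away from $x_L$ in either direction, $D$ is, up to sign, a compensated Poisson sum with jumps at most $b=L/n$. Its variance is at most $bV(x)$, where $V(x)=|\int_{x_L}^xS|$.

Let $v=\min\{1,\sqrt{h'}\}$, so that $vh'=h/R$. Theorem 1 gives

$$V\le2\Phi+\sqrt{2\Phi}\le3(\Phi+h')/v.$$

Take $\beta=v/(24b)$. Since $e^u-1-u\le u^2$ for $|u|\le1$, both processes $\exp(\pm\beta D-\beta^2bV)$ are supermartingales in each direction. By the maximal inequality, with probability at least $1-4e^{-k}$,

$$|D|\le k/\beta+\beta bV\le h'/4+\Phi/8\quad\text{throughout }W.$$

On this event, $\hat\Phi(x)-\hat\Phi(x_L)\ge\frac78\Phi(x)-h'/4$. Thus $x_L$ belongs to the set in line 4, and every point of that set has $\Phi\le h'$. Convexity extends this to $W'$. ∎

We say that a call *fails* if $x_L\in W$ but this conclusion is false.

### 4.3 Posted-Price Mechanism

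A single confidence level would introduce logarithmic factors. Our mechanism therefore keeps nested intervals at many confidence levels. We may assume $R^*\le M$, since otherwise the upper bound below is trivial.

> **Algorithm 2: Batched Posted-Price Mechanism**
>
> **Parameters:** $N,M,r$. Set $L=N/M$, $k_0=6r$ and $R_k=R^*(k_0/k)^3$. Let $k_1$ be the least integer with $R_{k_1}\le1$.
>
> 1. Initialize $W^k=[0,\ln L]$ for $k_0\le k\le k_1$.
> 2. For $j=0,\dots,r-2$:
>    - In one batch, run Refine$(W^k,L,h_j(R_k),R_k,k)$ for every $k_0\le k<k_1$, on separate workers.
>    - For $k=k_1-1$ down to $k_0$, set $W^k$ to the intersection of its output with $W^{k+1}$. If this is empty, set $W^k=W^{k+1}$.
> 3. Pick $\hat x\in W^{k_0}$ and draw $U$ uniformly from $[0,1]$. Offer $\exp(\hat x+\varepsilon_rU)$ to all remaining workers.

The lists are cut off after $N$ workers. If this happens early, the analysis continues the search on fictitious workers, so the final price is always defined.

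## 5 Theoretical Analysis

**Theorem 3.** *Let $r\ge2$ and $1\le M\le N/8$. With the infimum taken over $r$-batch mechanisms,*

$$\frac{\varepsilon_r(N,M)}{c\,r^4}\ \le\ \inf\ \sup_{F:\ \mathrm{OPT}\ge M}\mathrm{Reg}(F)\ \le\ c\,r^3\varepsilon_r(N,M).$$

*The lower bound holds even under the promise $M\le\mathrm{OPT}\le8M$.*

We prove the lower bound first, then the upper bound, and then remove the promise.

### 5.1 Regret Lower Bound

All counts of offers in this subsection refer to the first $T=\lfloor N/4\rfloor$ workers. Note that $T\ge N/8$. The *silent run* is the run in which every answer is a rejection. It depends only on the seed. Let $n_j(p)$ count the offers of at least $p$ in its first $j$ batches.

The next theorem limits how quickly the number of high offers can grow.

**Theorem 4.** *Let $1\le p<p'\le N$, $\gamma=1-p/p'$, $a\ge1$, $m>0$ and $0\le j<r$. If $\mathrm{Reg}(F)\le\varepsilon$ whenever $p^*=p$, then*

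$$\Pr\Big[n_j(p)\le \frac p4,\ \ n_j(p')\le a,\ \ n_{j+1}(p')-n_j(p')>ma\Big]\le\frac{64\varepsilon}{\gamma}\max\Big\{1,\frac N{mp'}\Big\}.$$

*Proof.* Let each worker be *cheap* with probability $1/p$ and, independently, *flagged* with probability $1/(4a)$. Cheap workers have cost $p$, other flagged workers have cost $p'$, and the rest have infinite cost. Then $p^*=p$, and the realized regret $1-pH/N$ is always nonnegative.

Fix a seed in the displayed event. By a union bound, the first $j$ batches are entirely rejected with probability at least $1/2$. Given this, Markov's inequality shows that, with probability at least $1/2$, at most $N/(2p)$ of the subsequent workers up to time $T$ are cheap. Condition on both events. Let $Z$ count the flagged workers who are offered at least $p'$ in batch $j+1$. The conditioning does not affect their flags.

If the campaign stays open through time $T$, all $Z$ are hired, so $N-pH\ge\gamma p'Z$. Otherwise, it hires $Y\le N/(2p)$ cheap workers and at most $(N-pY)/p'$ others, so $N-pH\ge\gamma N/2$. In both cases, the realized regret is at least $\frac\gamma2\min\{1,Zp'/N\}$. Moreover,

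$$\mathbb E\min\{1,Zp'/N\}\ge1-\mathbb E(1-p'/N)^Z\ge1-e^{-mp'/(4N)}\ge\tfrac18\min\{1,mp'/N\}.$$

Each such seed therefore has expected regret at least $\frac{\gamma}{64}\min\{1,mp'/N\}$. ∎

We next limit how quickly the crossing can be located once acceptances appear.

**Theorem 5.** *There is a constant $c_0$ with the following property. Let $N\ge8$, $\Lambda\ge4$, $1\le J\le r-1$ and $\varepsilon>0$. Suppose that $\mathrm{Reg}(F)\le\varepsilon$ whenever $\Lambda\le p^*\le2\Lambda$, and that*

$$\Pr\big[n_{J-1}(\Lambda/2)\le\Lambda/8,\ \ n_J(\Lambda/2)\le b\big]\ge3/4.\tag{5}$$

*If $w_J,\dots,w_{r-1}\in(0,\frac1{400r}]$ satisfy*

$$c_0r^3\,b\,w_J^3\le\Lambda,\qquad c_0r^5\,\varepsilon N\,w_{j+1}^3\le\Lambda w_j^2\quad(J\le j<r-1),\tag{6}$$

*then $\varepsilon\ge w_{r-1}/(c_0r)$.*

*Proof.* **Instances.** We measure prices by $u=p/\Lambda$. For $0\le i\le r$ and $z\in[1,2]$, define

$$\phi_{i,z}(u)=\begin{cases}1/z-(2+i/r)(z-u),&u\le z,\\ 1/z+(1-i/r)(u-z)/8,&u\ge z.\end{cases}$$

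Given $z_J\ge\dots\ge z_j$ in $[1,2]$, let $f_j$ be $\max_{J\le i\le j}\phi_{i,z_i}$, clipped to $[0,2]$. Put $F_j(p)=f_j(p/\Lambda)/\Lambda$. This function is continuous and nondecreasing, is at most $2/\Lambda$, and vanishes for $p\le\Lambda/2$.

Since $\phi_{i,z}$ is nonincreasing in both $i$ and $z$, we have $f_j\le(\phi_{0,z_j})^+$ and $f_j(z_j)=1/z_j$. Thus $p^*=\Lambda z_j$.

**Cost of a wrong offer.** Payments total at most $N$, so

$$2p^*H\le N+\sum_{t\le N}X_t(2p^*-p_t)^+.$$

Put $d=|u-z_j|$. Expanding the product shows that $f_j(u)(2z_j-u)^+$ is at most $(1-d)^+$ to the left of $z_j$, and at most $(1-d/4)^+$ to the right. Consequently,

$$\mathrm{Reg}(F_j)\ge\frac1{2N}\,\mathbb E\sum_{t\le N}\min\{1,|u_t-z_j|/4\}.$$

For $w\le1$, this gives

$$\mathbb E_{F_j}\#\{t:|u_t-z_j|\ge w/2\}\le16\varepsilon N/w.\tag{7}$$

**Indistinguishability.** A *child* of $F_j$ is an instance obtained by appending $z_{j+1}\in[z_j-w_j,z_j]$. We will start from $z_J\ge3/2$, so all these points stay in $[1,2]$. For every child,

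$$\phi_{j+1,z_{j+1}}(u)-\phi_{j,z_j}(u)\le4w_j-|u-z_{j+1}|/(8r).$$

Hence $f_{j+1}$ differs from $f_j$ only on the window $I_j=[z_j-33rw_j,\,z_j+33rw_j]$, and by at most $4w_j$. On this window, both acceptance probabilities lie in $[1/(4\Lambda),1/2]$. The KL-divergence of one answer is therefore at most $128w_j^2/\Lambda$.

Put $\delta=1/(10r)$ and $a_j=\delta^2\Lambda/(64w_j^2)$. Let $G_j$ be the event that the first $j$ batches contain at most $a_j$ offers in $I_j$. Stop the transcript at the end of batch $j$, at time $T$, or just before the answer to an offer that violates $G_j$, whichever comes first. The chain rule and Pinsker's inequality give

$$\big|\Pr\nolimits_{F_j}(E\cap G_j)-\Pr\nolimits_{\rm child}(E\cap G_j)\big|\le\delta\tag{8}$$

for every event $E$ determined by the first $j+1$ lists up to time $T$.

**Initial step.** Draw $z_J$ uniformly from $[3/2,2]$. An offer lies in $I_J$ with probability at most $132rw_J$, and offers below $\Lambda/2$ never do. For large $c_0$, Equation 6 gives $132rw_Jb/a_J\le1/12$.

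By Markov's inequality, there is a value of $z_J$ for which the silent run satisfies both $G_J$ and the event in Equation 5 with probability at least $2/3$. Given such a seed, all counted offers in the first $J-1$ batches are rejected under $F_J$ with probability at least $3/4$. Hence $\Pr_{F_J}(G_J)\ge1/2$.

**Inductive step.** Every offer is at distance at least $w_j/2$ from $z_j$ or from $z_j-w_j$. Apply Equation 7 and Markov's inequality to $F_j$ and to the child with $z_{j+1}=z_j-w_j$. Transfer the second bound to $F_j$ by Equation 8. With $m_j=32\varepsilon N/(\delta w_j)$, we obtain

$$\Pr\nolimits_{F_j}\big[G_j,\text{ and the first }j+1\text{ batches have at most }m_j\text{ offers}\big]\ge\Pr\nolimits_{F_j}(G_j)-3\delta.\tag{9}$$

If $j<r-1$, draw $z_{j+1}$ uniformly from $[z_j-w_j,z_j]$. Each offer lies in $I_{j+1}$ with probability at most $66rw_{j+1}/w_j$. For large $c_0$, Equation 6 gives

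$$m_j\cdot66rw_{j+1}/w_j\le\delta a_{j+1}.$$

Thus, for some $z_{j+1}$, adding the requirement $G_{j+1}$ lowers the probability in Equation 9 by at most $\delta$. Equation 8 then yields $\Pr_{F_{j+1}}(G_{j+1})\ge\Pr_{F_j}(G_j)-5\delta$.

At $j=r-1$, the right side of Equation 9 is still positive. The $r$ batches contain $T$ counted offers, so $N/8\le m_{r-1}$. This gives $\varepsilon\ge w_{r-1}/(2560r)$. ∎

*Proof of the lower bound in Theorem 3.* We choose $c_2\ge32$ large relative to $c_0$, and then $c_1$ large relative to both. Suppose that the regret is at most $\varepsilon=\varepsilon_r/(c_1r^4)$ whenever $L/8\le p^*\le L$. Put

$$R=\varepsilon_rM\ge1,\qquad h_j=h_j(R),\qquad \Lambda=L/2,\qquad \kappa=1/(c_2r).$$

By Equation 4, $h_{r-1}\ge\varepsilon_r^2$. Let $J$ be the first index in $\{1,\dots,r-1\}$ with $h_J\le1$, or $r-1$ if there is none. For $j<J$, we have $h_j=L/R^j>1$.

Define $P_j=(L/8)(1+j/r)$ and consider the bounds $n_j(P_j)\le j\kappa R^j$. The bound for $j=0$ is trivial. For $j<J$, the bound implies $n_j(P_j)\le\min\{P_j/4,R^j\}$. Apply Theorem 4 with $p=P_j$, $p'=P_{j+1}$, $a=R^j$ and $m=\kappa R$, noting that $\gamma\ge1/(2r)$. The probability that bound $j$ holds and bound $j+1$ fails is at most

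$$1024\,r\varepsilon/(\kappa\varepsilon_r)\le1/(4r).$$

Since $P_j\le\Lambda/2$, Equation 5 holds with $b=R^J/c_2$.

Take $w_j=\sqrt{\min\{h_j,1\}}/(400r)$. We have $\min\{h_J,1\}^{3/2}\le L/R^J$, and $h_{j+1}^{3/2}=h_j/R$ for $J\le j<r-1$. These relations give Equation 6. Theorem 5 now yields $\varepsilon\ge\varepsilon_r/(400c_0r^2)$, a contradiction. ∎

### 5.2 Regret of Our Mechanism

We first connect the search problem to the number of hires under the hard budget. Consider a mechanism that explores for $r-1$ batches and then posts one price $e^{\bar x}$. Let $Q$ be the sum of $|S(\ln p_t)-1|$ over exploratory offers with $t\le N$, and let $p_{\max}$ be the largest such offer (0 if there is none). Define

$$\ell(x)=(1-S(x))^++\min\{1,(x-x^*)^+\}.$$

**Theorem 6.** *If $\mathrm{OPT}\ge1$, then*

$$\mathrm{Reg}(F)\le\frac{\mathbb E[Q+p_{\max}]}N+\mathbb E\,\ell(\bar x)+\frac2{\sqrt{\mathrm{OPT}}}.\tag{10}$$

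*Moreover, if $x^*,\hat x\in[0,\ln L]$, $w>0$, and $U$ is uniform on $[0,1]$, then*

$$\mathbb E_U\,\ell(\hat x+wU)\le2\big(\Phi_L(\hat x)/w+w\big).\tag{11}$$

*Proof.* Put $q=\max\{p^*,e^{\bar x}\}$, and let $Y$ be the sum of $X_t(p_t-p^*)^+$ over exploratory offers. Total payments are at most $qH+Y$. If the campaign closes early, then $q(H+1)+Y+p_{\max}>N$, so

$$1-\frac H{\mathrm{OPT}}\le\Big(1-\frac{p^*}q\Big)+\frac{Y+p_{\max}}N+\frac1{\mathrm{OPT}}.$$

Thin each $X_t$ to a Bernoulli variable $X_t'\le X_t$ with conditional mean $\mu_t=\min\{F(p_t),1/p^*\}$. If the campaign stays open, then

$$1-\frac H{\mathrm{OPT}}\le\frac1N\sum_t(1-p^*\mu_t)+\frac{|\sum_t(X'_t-\mu_t)|}{\mathrm{OPT}}.$$

The martingale in the last term has variance at most OPT. By Equation 1,

$$1-p^*\mu_t\le(1-S(\ln p_t))^+,\qquad F(p)(p-p^*)^+\le(S(\ln p)-1)^+.$$

Adding the two nonnegative bounds and taking expectations gives Equation 10.

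For Equation 11, we have $\mathbb E_U(1-S(\hat x+wU))^+\le\Phi_L(\hat x)/w$. Theorem 1 gives $(\hat x+wU-x^*)^+\le\sqrt{2\Phi_L(\hat x)}+w$. Finally, $\sqrt{2\Phi}\le\Phi/w+w/2$. ∎

*Proof of the upper bound in Theorem 3.* Here $x_L=x^*$. In Algorithm 2, let $K\in[k_0,k_1]$ be the least level such that no call at any level $k\ge K$ fails. Theorem 2 gives

$$\Pr(K>k)\le7re^{-k}\le e^{-(k-k_0)}.$$

Thus $\Gamma=e^{(K-k_0)/2}$ satisfies $\mathbb E\Gamma\le6$.

Let $W_j^k$ be the level-$k$ interval after $j$ batches. For $k\ge K$, induction gives $x^*\in W_j^k\subseteq\{\Phi\le h_j(R_k)\}$. At level $k_1$ this holds because $h_j(R_{k_1})\ge L$.

For $k<K$, nesting gives $W_j^k\subseteq W_j^K$. Since $\psi(az)\le a\psi(z)$ for $a\ge1$,

$$h_j(R_K)\le(K/k_0)^{3r}h_j(R_k)\le\Gamma h_j(R_k).$$

Hence $W_j^k\subseteq\{\Phi\le\Gamma h_j(R_k)\}$ at every level.

Given the past, a call contributes at most $n\int_W|S-1|$ to $Q$ in expectation. By Theorem 1,

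$$\mathbb EQ\le r\sum_{k\ge k_0}384\,kLR_k\,\mathbb E\Gamma\le c\,r^3LR^*=c\,r^3N\varepsilon_r.$$

Also $\Phi(\hat x)\le\Gamma\varepsilon_r^2$, so Equation 11 gives $\mathbb E\,\ell(\bar x)\le14\varepsilon_r$. The other terms of Equation 10 total at most $1/M+2/\sqrt M\le3\varepsilon_r$. ∎

### 5.3 The Regret without a Price Range

Now fix $r\ge2$ and give the mechanism no promise. A *profile* is a continuous nonincreasing function $g:[0,1]\to[0,1]$. It is *attainable* if there are $r$-batch mechanisms, one for each $N$, such that

$$\mathrm{Reg}(F)\le N^{-g(\lambda)+o(1)}\quad\text{whenever }p^*=N^\lambda,\ \lambda\in[0,1],$$

with the $o(1)$ uniform in $F$. This covers all instances with $\mathrm{OPT}\ge1$.

Put $\Psi(t)=\max\{t,2t/3\}$. Starting from $\eta_0(\lambda)=\lambda$, let $\pi_j$ be the zero of $\eta_j$ and define

$$\eta_{j+1}(\lambda)=\Psi\Big(\eta_j(\lambda)-\big[1-\lambda-g(\min\{\lambda,\pi_j\})\big]^+\Big).\tag{12}$$

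We call the subtracted term the *gain*. By induction, $\eta_j$ is continuous, negative on $[0,\pi_j)$, strictly increasing on $[\pi_j,1]$, and equal to 1 at 1. In particular, the zero is unique, and $0=\pi_0\le\pi_1\le\cdots$. Informally, $j$ batches can test the prices up to $N^{\pi_j}$.

**Theorem 7.** *A profile $g$ is attainable if and only if*

$$\eta_{r-1}(\lambda)\le-2g(\lambda)\quad\text{for every }\lambda\text{ with }g(\lambda)>0.\tag{13}$$

*Proof of Necessity.* By continuity, it suffices to consider $\lambda\in(0,1)$ with $g(\lambda)>0$ and $\lambda\ne\pi_j$ for all $j$. Define

$$D_j(y)=\sum_{i<j}[1-y-g(\pi_i)]^+.$$

With the convention $\pi_{-1}=0$, we have $\eta_j(y)=\Psi(y-D_j(y))$ for $y>\pi_{j-1}$. In particular, $D_j(y)<y$ for $y>\pi_j$.

We claim that, for each $j\le r-1$, $y\in(\pi_{j-1},\lambda]$ and $\xi>0$,

$$n_j(N^y)\le N^{D_j(y)+\xi}\quad\text{with probability }1-o(1).\tag{14}$$

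This is trivial for $j=0$. For the inductive step, take $y\in(\pi_j,\lambda]$ and choose $y_0\in(\pi_j,y)$ with $g(y_0)\ge g(\pi_j)-\xi$. By induction, $n_j(N^{y_0})\le N^{y_0}/4$ with probability $1-o(1)$. Apply Theorem 4 with

$$p=N^{y_0},\quad p'=N^y,\quad a=N^{D_j(y)+\xi},\quad m=N^{[1-y-g(\pi_j)]^++2\xi},\quad\varepsilon=N^{-g(y_0)+o(1)}.$$

Its probability bound is $o(1)$, since $g(y_0)\ge g(\lambda)>0$ and $\varepsilon N/(mp')\le N^{-\xi+o(1)}$. This proves Equation 14 for $j+1$ with $4\xi$ in place of $\xi$.

Let $J$ be the first index in $\{1,\dots,r-1\}$ with $\lambda<\pi_J$, or $r-1$ if there is none. Set

$$\Lambda=2N^\lambda,\quad b=N^{D_J(\lambda)+\xi},\quad w_j=N^{\min\{\eta_j(\lambda),0\}/2-\xi},\quad\varepsilon=N^{-g(\lambda)+o(1)}.$$

Since $\lambda>\pi_{J-1}$, Equation 14 gives Equation 5. Equation 12 gives

$$bw_J^3\le N^{\lambda-2\xi},\qquad\varepsilon Nw_{j+1}^3/w_j^2\le N^{\lambda-\xi+o(1)}.$$

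Thus Theorem 5 applies for large $N$, and $-g(\lambda)\ge\min\{\eta_{r-1}(\lambda),0\}/2-\xi$. Letting $\xi\to0$ proves Equation 13. ∎

*Proof of Sufficiency.* We keep a separate search for each ceiling $L$ with $\ln L\in\{1,\dots,\lfloor\ln N\rfloor\}$. Its state starts at $W^L=[0,\ln L]$ and $h^L=L$.

Before batch $j+1\le r-1$, let $\underline x_j$ be the largest left endpoint of these intervals, and put

$$A_j=N^{1-g(\underline x_j/\ln N)}.$$

For each $L\le A_j$, run Refine$(W^L,L,h^L,A_j/L,3\ln N)$ and replace $(W^L,h^L)$ by $(W',h')$. Leave the other searches unchanged.

For the last batch, consider the searches with $\ln L\notin W^L$ and choose one with the smallest $h^L$. Post $\exp(\hat x+\sqrt{h^L}\,U)$, where $\hat x\in W^L$ and $U$ is uniform on $[0,1]$. If no search qualifies, post the price 1.

**Exploration cost.** Let $p^*=N^\lambda$. Some call fails with probability at most $N^{-3+o(1)}$. Since $Q\le N^2$, failures contribute at most $N^{-2+o(1)}$ to Equation 10.

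Until a failure occurs, $x_L\in W^L\subseteq\{\Phi_L\le h^L\}$ for every $L$. Hence $\underline x_j\le x^*$ and $A_j\le N^{1-g(\lambda)}$. By Theorem 1, each call then contributes at most $cA_j\ln N$ to $Q$ in expectation, and its prices are at most $A_j$. The first term of Equation 10 is therefore at most $N^{-g(\lambda)+o(1)}$.

**Progress.** Suppose that no call fails. We claim that, after $j$ batches,

$$\log_Nh^L\le\eta_j(\log_NL)+o(1)\quad\text{whenever }\ln L\le x^*+2,\tag{15}$$

uniformly in $F$ and $L$. This holds for $j=0$. Assume it for $j$ and fix $\xi>0$.

On $[0,\pi_j-\xi]$, the function $\eta_j$ is bounded above by a negative constant. Put $x_0=\min\{x^*,(\pi_j-\xi)\ln N\}$. If $x_0\ge1$, the search with $\ln L=\lfloor x_0\rfloor$ has $h^L\le1$ for large $N$, so Theorem 1 gives $\underline x_j\ge x_0-4$. If $x_0<1$, this inequality is trivial.

Since $\xi$ is arbitrary and $g$ is uniformly continuous,

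$$\log_NA_j\ge1-g(\min\{\lambda,\pi_j\})-o(1).$$

The new value of $\log_Nh^L$ is at most $\Psi\big(\log_Nh^L-[\log_N(A_j/L)]^+\big)$. As $\log_NL\le\lambda+o(1)$, comparison with Equation 12 proves Equation 15 for $j+1$.

**Final price.** Fix $\xi>0$. If $g(\lambda)\le\xi$, the trivial bound $\mathrm{Reg}\le1$ is at most $N^{-g(\lambda)+\xi}$. So assume $g(\lambda)>\xi$.

Every gain at $\lambda$ is at most $d=[1-\lambda-g(\lambda)]^+$, and induction gives $\eta_{r-1}(\lambda)\ge-2d$. Equation 13 then implies $g(\lambda)\le(1-\lambda)/2$. This bounds the last term of Equation 10 by $2N^{-g(\lambda)}$.

It also gives $\lambda<1-2\xi$, so for large $N$ there is a search with $x^*+1<\ln L\le x^*+2$. By Equations 13 and 15, it has $h^L\le N^{-2g(\lambda)+o(1)}$. By Theorem 1, it qualifies for the last batch. Every qualifying search has $x_L=x^*$, so Equation 11 gives $\mathbb E\,\ell(\bar x)\le N^{-g(\lambda)+o(1)}$. Letting $\xi\to0$ completes the proof. ∎

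## 6 Evaluation of the Bounds

Table 1 evaluates Equation 2. An entry $a$ means that the minimax relative regret is $\Theta(N^{-a})$.

**Table 1: Optimal exponents under the promise $\mathrm{OPT}\ge M$**

| Batches | $M=N/8$ | $M=N^{3/4}$ | $M=N^{1/2}$ |
|---|---|---|---|
| 2 | 1/4 | 1/8 | 0 |
| 3 | 5/14 | 13/56 | 1/10 |
| 4 | 19/46 | 53/184 | 5/32 |

For two batches without a promise, Equation 13 becomes

$$g(0)+3g(\lambda)\le1-2\lambda\quad\text{whenever }g(\lambda)>0.$$

For example, an attainable profile with the optimal value $g(0)=1/4$ has $g(1/4)\le1/12$. A mechanism tuned to that ceiling achieves $1/8$. The next theorem collects the general consequences.

**Theorem 8.** *Let $\alpha_r=1/(2-(2/3)^{r-1})$. In (a)–(c), $r\ge2$ is fixed and $N\to\infty$.*

*(a) Under the promise $\mathrm{OPT}\ge M$, with $1\le M\le N/8$, vanishing relative regret is possible if and only if $M/N^{1/r}\to\infty$.*

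*(b) Over all $F$, the minimax value of $\mathrm{OPT}-\mathbb EH$ is $N^{\alpha_r+o(1)}$.*

*(c) Let $0<\lambda_1<\lambda_2<1-1/r$. No mechanism attains the minimax exponent on both classes $\{p^*\le N^{\lambda_1}\}$ and $\{p^*\le N^{\lambda_2}\}$.*

*(d) Under the promise $\mathrm{OPT}\ge N/8$, the number of batches necessary and sufficient for additive regret $\sqrt N\,\mathrm{polylog}\,N$ is $(1+o(1))\log_{3/2}\ln N$.*

*Proof.* (a) The term $s=1$ in Equation 2 is $(N/M^r)^{1/(r+2)}$. In every other term, the power of $M$ inside the parentheses is at least $r$. Apply Theorem 3.

(b) For $M=N/8$ and large $N$, Equation 3 uses only the power branch, so $R^*=N^{\alpha_r}/\sqrt8$. Theorem 3 gives the lower bound.

For the upper bound, write $\alpha=\alpha_r$ and take $g(\lambda)=(1-\alpha-\lambda)^+$. Equation 13 holds with equality at $\lambda=0$. It suffices to show that $\eta_{r-1}$ has slope at most 2 on $[0,1-\alpha]$. On the part of this interval between $\pi_{j-1}$ and $\pi_j$, the slope is $(j+1)(2/3)^{r-j}$.

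Solving Equation 12 gives $\pi_1=\alpha/2$, $\pi_2=5\alpha/6$ and $\pi_3=13\alpha/12$, each provided the preceding zero is below $1-\alpha$. Hence only $j=1$ occurs for $r=2$, only $j\le2$ for $r\le4$, and only $j\le3$ in general. In all cases the slope is at most 2. Theorem 7 gives additive regret at most $N^{\alpha+o(1)}$, and instances with $\mathrm{OPT}<1$ lose less than one task.

(c) Let $g_i=-\log_N\varepsilon_r(N,N^{1-\lambda_i})$. By Equation 2, $g_1>g_2>0$. Fix a small $\xi>0$. A mechanism optimal on both classes would attain a profile with $g(0)=g_1$, $g(\lambda_2-\xi)=g_2$ and $g(\lambda_2)=0$.

Put $d=1-\lambda_2-g_2>0$. Starting from $\lambda_2$ with constant gain $d$, the recursion ends exactly at $-2g_2$, by the definition of $R^*$. At $\lambda_2-\xi$, every gain of our profile is at most $d+\xi$, and the first is at most $[d+\xi-(g_1-g_2)]^+$. Since $\Psi$ is continuous and strictly increasing, $\eta_{r-1}(\lambda_2-\xi)>-2g_2$ for small $\xi$. This contradicts Equation 13.

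(d) By Theorem 3, the minimax additive regret lies between $N^{\alpha_r}/(cr^4)$ and $cr^3N^{\alpha_r}$. Since $\alpha_r-1/2=\Theta((2/3)^r)$, the claim follows. ∎

## 7 Conclusion and Future Work

We determined the minimax relative regret of batched posted pricing under a price ceiling, up to a factor polynomial in the number of batches. We also characterized the continuous monotone exponent profiles that a fixed number of batches can attain without a ceiling. With any fixed number of batches, the price range affects the optimal exponent, and no mechanism adapts to it for free.

Our results use real-valued prices and the fixed-price benchmark. A fixed coarse grid, quotas on individual prices within a batch, and the stronger benchmark of price mixtures may each lead to different rates. The exact dependence on $r$ in Theorem 3 also remains open.
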